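\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\oN}{{\mathbb N}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\oC}{{\mathbb C}}
\newcommand{\oE}{{\mathbb E}}
\newcommand{\MH}{{\mathcal H}}
\newcommand{\supp}{\operatorname{supp}}

\title[Grid search over the simplex in terms of the minimizer]{A sharp error analysis for grid search over the simplex in terms of the minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Polynomial optimization over the simplex, Regular grid, Markov--Bernstein inequalities}
\subjclass[2020]{90C26, 41A17}

\begin{document}

\begin{abstract}
We study the relative error made when a polynomial of degree $d$ is minimized over the points of the simplex with denominator $r$. De Klerk, Laurent and Sun bounded it by $c_d\,m/r^2$, with $c_d=d^{O(d)}$, when some global minimizer has denominator $m$. We show that the worst-case error in this setting is, up to absolute constants and for all $d$, $m$ and $r$,
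\[
\min\left\{1,\ \frac{d^2\min\{d,m\}\operatorname{dist}(r,m\oZ)}{r^2}\right\}.
\]
In particular, the best $c_d$ has order $d^3$. More generally, for every prescribed minimizer, rational or not, we determine the worst-case error up to a factor $O(\sqrt{\log d})$. For quadratic polynomials we replace $m$ by $s^2/(4(s-1))$, where $s$ is the size of the support of a minimizer. This constant is optimal for even $s$.
\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Let $\MH_{n,d}$ be the space of real forms of degree $d\ge2$ in $n$ variables. For $f\in\MH_{n,d}$, write $\underline f$ and $\overline f$ for the smallest and largest values of $f$ on the simplex
\[
\Delta_n:=\Big\{x\in\oR^n_+:\sum_{i=1}^nx_i=1\Big\}.
\]
Grid search approximates $\underline f$ by
\[
f_{\Delta(n,r)}:=\min_{x\in\Delta(n,r)}f(x),\qquad\text{where }\Delta(n,r):=\{x\in\Delta_n:rx\in\oN^n\}.
\]
Its relative error is
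\[
\rho_r(f):=\frac{f_{\Delta(n,r)}-\underline f}{\overline f-\underline f}\in[0,1],
\]
with $\rho_r(f):=0$ if $f$ is constant on $\Delta_n$. Every polynomial of degree at most $d$ agrees on $\Delta_n$ with a form in $\MH_{n,d}$, and we identify the two.

\subsection*{Complexity and approximation results}
Computing $\underline f$ is NP-hard already for $d=2$, by the Motzkin--Straus theorem \cite{MS}. For fixed $d$, however, one has $\rho_r(f)=O(1/r)$ uniformly in $n$ and $f$. This is due to Bomze and de Klerk \cite{BK02} for $d=2$ and to de Klerk, Laurent and Parrilo \cite{KLP06} in general. Using the multivariate hypergeometric distribution, de Klerk, Laurent and Sun obtained a faster rate.

\begin{theorem}\cite{KLS15}\label{thmkls}
If $f\in\MH_{n,d}$ has a global minimizer in $\Delta(n,m)$, then $\rho_r(f)\le c_d\,m/r^2$, where $c_d$ depends only on $d$. One may take $c_2=1$.
\end{theorem}

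Their proof gives $c_d=(d-1)(d!-1)d^{2d-1}\binom{2d-1}{d}$, as recorded by de Klerk, Laurent, Sun and Vera \cite{KLSV17}. The latter paper shows that the rate $O(1/r^2)$ persists for irrational minimizers. One of its bounds involves the coefficients of $f$, and the other reads as follows.

\begin{theorem}\cite[Theorem 7]{KLSV17}\label{thmklsv}
Let $\mu$ be the smallest positive coordinate of a global minimizer of $f\in\MH_{n,d}$. For $0<\epsilon\le2/3$ and $r\ge d/(\epsilon\mu)$, one has
\[
\rho_r(f)\le(1+\epsilon)\,d^d\binom d2\binom{2d-1}{d}\frac1{\mu^2r^2}.
\]
\end{theorem}

Constants of size $d^{O(d)}$ also appear in the recent extension of grid search to families of polynomials in \cite{BCCF26}. For distances to the grid in $\ell_p$-norms, see \cite{BGY14}.

\subsection*{Contribution of this paper}
We find the sharp form of Theorem \ref{thmkls} in all three of its parameters. Let $b$ be the distance from $r$ to the nearest multiple of $m$. The worst-case error over polynomials of degree $d$ having a minimizer with denominator $m$ is
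\begin{equation}\label{eqmain}
\min\left\{1,\ \frac{d^2\min\{d,m\}\,b}{r^2}\right\}
\end{equation}
up to absolute constants, and one polynomial attains this order for all $r$ at once (Theorem \ref{thmrational}).

This comes out of a more general analysis. For \emph{every} point $x^*\in\Delta_n$, we give an explicit formula for
\[
E_{d,r}(x^*):=\sup\{\rho_r(f):f\in\MH_{n,d},\ f(x^*)=\underline f\}
\]
that is correct up to a factor $O(\sqrt{\log d})$, uniformly in $n$, $r$ and $x^*$ (Theorem \ref{thmgeneral}). For $d=2$ we also find the optimal constant in terms of the support size of $x^*$, when this size is even (Theorem \ref{thmquad}).

The upper bounds for general $d$ rest on a dimension-free inequality for second differences. To prove it we run a critical branching process, observe that expectations of polynomials are polynomials in time, and apply Markov's inequality. This is an instance of the polynomial method, as used by Aaronson and Shi \cite{AS04} and Zhandry \cite{Zha12} in quantum query complexity. For $r\le m/2$, the quantity (\ref{eqmain}) equals $\min\{1,d^3/r\}$. That order is implicit in Zhandry's analysis of small-range distributions, and we claim no novelty for it. The rounding step we use is Brewer's sampling procedure \cite{Bre75}.

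The lower bounds rest on polynomials that rise steeply from a prescribed minimizer, with constants independent of $n$. They are multivariate relatives of the fast decreasing polynomials of Ivanov and Totik \cite{IT90}.

\subsection*{Two local norms}
For $x\in\oR^n_+$, consider the sets
\begin{align*}
G(x)&:=\Big\{g\in[0,d^2]^n:\ \sum_ix_ig_i^2\le d^2\Big\},\\
G^\sharp(x)&:=\Big\{g\in[0,d^2]^n:\ \lambda^2\sum_{i:\,g_i\ge\lambda}x_i\le d^2\ \text{ for all }\lambda>0\Big\}\supseteq G(x).
\end{align*}
They define two norms on $\oC^n$, both monotone in each $|\xi_i|$:
\[
\|\xi\|_x:=\max_{g\in G(x)}\sum_ig_i|\xi_i|,\qquad
\|\xi\|^\sharp_x:=\sup_{g\in G^\sharp(x)}\sum_ig_i|\xi_i|.
\]

\begin{lemma}\label{lemnorm}
Let $x,y\in\oR^n_+$ and $\xi\in\oC^n$.
\begin{itemize}
\item[(i)] One has $\|\xi\|_x\le\|\xi\|_x^\sharp\le d^2\|\xi\|_1$ and $\|\xi\|_x^2\le d^2\sum_{i:\,\xi_i\ne0}|\xi_i|^2/x_i$.
\item[(ii)] If $0<\theta\le1$ and $y\ge\theta x$ on the support of $\xi$, then $\|\xi\|_y\le\theta^{-1/2}\|\xi\|_x$ and $\|\xi\|^\sharp_y\le\theta^{-1/2}\|\xi\|^\sharp_x$.
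\item[(iii)] If $x\in\Delta_n$, then $d\|\xi\|_1\le\|\xi\|_x$, $\|x\|_x=d$, $\|x\|_x^\sharp\le2d$ and $\|\xi\|^\sharp_x\le\sqrt{1+2\log d}\,\|\xi\|_x$.
\item[(iv)] If $\|\xi\|_x\le1$, then $\sum_{i:\,\xi_i\neq0}|\xi_i|^2/(x_i+|\xi_i|)\le d^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the definitions and the Cauchy--Schwarz inequality. For (ii), restrict a vector $g$ that is feasible for $y$ to the support of $\xi$ and multiply it by $\sqrt\theta$.

For (iii), the constant vector $d$ lies in $G(x)$, which with (i) gives the first two claims. If $g\in G^\sharp(x)$, then
\[
\sum_ix_ig_i\le\int_0^\infty\min\Big\{1,\frac{d^2}{\lambda^2}\Big\}\,{\rm d}\lambda=2d,\qquad
\sum_ix_ig_i^2\le\int_0^{d^2}2\lambda\min\Big\{1,\frac{d^2}{\lambda^2}\Big\}\,{\rm d}\lambda=d^2(1+2\log d).
\]
This gives the other two.

For (iv), put $g_i=d^2|\xi_i|/(x_i+|\xi_i|)$, with $g_i=0$ if $\xi_i=0$, and let $M=\sum_ig_i|\xi_i|$. Then $\sum_ix_ig_i^2\le d^2M$. If $M>1$, then $g/\sqrt M\in G(x)$, so $\|\xi\|_x\ge\sqrt M>1$. Hence $M\le1$.
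\end{proof}

\subsection*{Markov and Bernstein inequalities}
We use the following classical facts. For (i) see \cite[Section 5.1]{BE95}, and for (ii) see \cite[Chapters 6 and 11]{Boas}.

\begin{theorem}\label{thmclassical}
\begin{itemize}
\item[(i)] A polynomial $p$ of degree at most $N$ satisfies $|p'(0)|\le2N^2\ell^{-1}\max_{[0,\ell]}|p|$ for every $\ell>0$.
\item[(ii)] Let $h$ be entire of exponential type at most $\tau$, with $|h|\le1$ on $\oR$. Then $|h(\zeta)|\le e^{\tau|\operatorname{Im}\zeta|}$ on $\oC$, and $|h^{(k)}(0)|\le\tau^k$ for all $k$.
\end{itemize}
\end{theorem}

\subsection*{Notation}
The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. We write $[n]=\{1,\dots,n\}$, $\oN=\{0,1,\dots\}$ and $x(I)=\sum_{i\in I}x_i$. The standard unit vectors are $e_i$, the Euclidean norm is $|\cdot|$, and inequalities between vectors are coordinatewise. Given $r$, the vector $\delta(x)$ has entries
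\[
\delta_i(x):=\operatorname{dist}\big(x_i,\tfrac1r\oZ\big).
\]

\subsection*{Structure}
Section \ref{secquad} treats quadratic polynomials and is independent of the later sections. Section \ref{secgeneral} deals with arbitrary degree and an arbitrary minimizer, and Section \ref{secrational} with rational minimizers. Two analytic results used in Section \ref{secgeneral} are proved in the Appendix.

\section{Quadratic polynomials}\label{secquad}

For $d=2$, the denominator of the minimizer can be replaced by the size of its support. If this size is $1$, the error is zero.

\begin{theorem}\label{thmquad}
Let $f\in\MH_{n,2}$ have a global minimizer with $s\ge2$ nonzero coordinates. For every $r\ge1$, one has
\[
\rho_r(f)\le\frac{s^2}{4(s-1)\,r^2}.
\]
\end{theorem}

A minimizer with denominator $m$ has $s\le m$, so this bound is at most $m/(2r^2)$. We derive it from a rounding lemma.

\begin{lemma}\label{lemswap}
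Let $s\ge2$, let $v_1,\dots,v_s$ lie in a Euclidean unit ball, and let $p\in[0,1)^s$ have integer sum $k$. For some $S\subseteq[s]$ with $|S|=k$, the vector $u(S):=\sum_{i\in S}v_i-\sum_{i}p_iv_i$ satisfies $|u(S)|^2\le s^2/(4(s-1))$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$, and we consider only sets of size $k$. Put
\[
\nu=\frac s4,\qquad U=\frac{4\nu^2}{4\nu-1}=\frac{s^2}{4(s-1)}\ge1,\qquad T(S)=\sum_{i\in S}(1-p_i)=\sum_{j\notin S}p_j.
\]
Suppose that $|u(S)|^2>U$ for all $S$. As $|u(S)|\le2T(S)$, we then have $T(S)>1/2$ for all $S$.

Let $\beta\ge0$ and let $S$ minimize $|u|^2+\beta T$. Choose $i\in S$ with probability $(1-p_i)/T$ and, independently, $j\notin S$ with probability $p_j/T$. Exchanging $i$ for $j$ turns $u$ into $u-v_i+v_j$ and $T$ into $T+p_i-p_j$. We have $\oE(v_i-v_j)=u/T$ and
\[
\oE|v_i-v_j|^2\le2-2\langle\oE v_i,\oE v_j\rangle\le2+\frac{|u|^2}{2T^2},\qquad
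T\,\oE(p_i-p_j)=\sum_{l=1}^sp_l(1-p_l)-T\le\nu-T.
\]
No exchange lowers $|u|^2+\beta T$, and therefore
\begin{equation}\label{eqswap}
\Big(2-\frac1{2T}\Big)|u|^2\le2T+\beta(\nu-T).
\end{equation}

If $T\ge\nu$ for all sets, take $\beta=2$. Then (\ref{eqswap}) gives $|u|^2\le U$, a contradiction.

Otherwise, let $\beta>0$ be the minimum of $(|u|^2-U)/(\nu-T)$ over the sets with $T<\nu$. Every set then satisfies $|u|^2+\beta T\ge U+\beta\nu$, with equality for some set with $T<\nu$. Insert $|u|^2=U+\beta(\nu-T)$ in (\ref{eqswap}) for this set. Since $2-1/(2T)>1$, we obtain $U<4T^2/(4T-1)$. This is impossible, because $4T^2/(4T-1)$ increases on $[1/2,\nu]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmquad}]
Normalize $\underline f=0$ and $\overline f=1$, and let the minimizer $x^*$ have support $[s]$. It lies in the relative interior of the corresponding face. On that face we thus have $f(x)=|A(x-x^*)|^2$ for some matrix $A$. The vectors $v_i=A(e_i-x^*)$ satisfy $|v_i|^2=f(e_i)\le1$. Let $p$ be the fractional part of $rx^*$ and take $S$ from Lemma \ref{lemswap}. The grid point $y=x^*+(\sum_{i\in S}e_i-p)/r$ has $f(y)=|u(S)|^2/r^2$.
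\end{proof}

The sum of squares, which serves as a test case in \cite{KLS15} as well, shows that the constant cannot be lowered for even $s$.

\begin{example}\label{exsquares}
Let $t$ be the remainder of $r$ modulo $n$. By convexity, the coordinates of a grid point closest to the barycenter differ by at most $1/r$. Hence
\[
\min_{y\in\Delta(n,r)}\sum_i\Big(y_i-\frac1n\Big)^2=\frac{t(n-t)}{nr^2}.
\]
So $f=\sum_ix_i^2$ has $\rho_r(f)=t(n-t)/((n-1)r^2)$, and equality holds in Theorem \ref{thmquad} when $t=n/2$.
\end{example}

\section{General polynomials with a prescribed minimizer}\label{secgeneral}

The worst-case error at $x^*\in\Delta_n$ is governed by two measures of its distance to the grid:
\[
\kappa:=\|\delta(x^*)\|_{x^*},\qquad
\Gamma:=\min_{y\in\Delta(n,r)}\ d^2\sum_{i=1}^n\frac{(y_i-x_i^*)^2}{x_i^*+1/d}.
\]

\begin{theorem}\label{thmgeneral}
For all $n\ge2$, $d\ge2$, $r\ge1$ and $x^*\in\Delta_n$, one has
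\begin{align*}
E_{d,r}(x^*)&\ge c\,\min\Big\{1,\ \Gamma+\kappa\min\Big\{\kappa,\frac{d^2}r\Big\}\Big\},\\
E_{d,r}(x^*)&\le C\min\Big\{1,\ \Gamma+\kappa\min\Big\{\kappa,\frac{d^2\sqrt{\log d}}r\Big\}\Big\}.
\end{align*}
\end{theorem}

The two bounds agree up to absolute constants if $\kappa\le d^2/r$, and for every $x^*$ if $r\le d^2$.

We prepare the upper bound first. Fix $f\in\MH_{n,d}$ with $f(x^*)=\underline f=0$ and $\overline f=1$, and define the entire function
\[
\Phi(x):=f(x)\left(\frac{\sin(\frac\pi2\sqrt T)}{\sqrt T}\right)^{2d},\qquad T=\sum_ix_i.
\]
It equals $f$ when $T=1$, and $|\Phi|\le1$ on $\oR^n_+$ by homogeneity. For $u,v\in\oR^n$, with squares taken coordinatewise,
\begin{equation}\label{eqtype}
\zeta\mapsto\Phi\big((u+\zeta v)^2\big)\ \text{ has exponential type at most $\pi d|v|$ and is bounded by $1$ on $\oR$.}
\end{equation}

\begin{lemma}\label{lemderiv}
For $x\in\oR^n_+$ and $\xi,\xi'\in\oR^n$, one has
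\[
|\nabla\Phi(x)^T\xi|\le C\|\xi\|_x,\qquad|\xi^T\nabla^2\Phi(x)\xi'|\le C\|\xi\|_x\|\xi'\|_x.
\]
Moreover, $f(x)\le C\|x-x^*\|_{x^*}^2$ for every $x\in\Delta_n$ with $\supp x\subseteq\supp x^*$.
\end{lemma}

\begin{proof}
Let $\xi\in\oC^n$ satisfy $\|\xi\|_x\le1$, and write $z=x+\xi=(u+{\rm i}v)^2$ with $u,v$ real. If $\xi_j=0$ then $v_j=0$. Otherwise
\[
2v_j^2=|z_j|-\operatorname{Re}z_j\le\min\Big\{2|\xi_j|,\frac{|\xi_j|^2}{2x_j}\Big\}\le\frac52\,\frac{|\xi_j|^2}{x_j+|\xi_j|}.
\]
Lemma \ref{lemnorm} (iv) gives $|v|\le2/d$. Thus $|\Phi(x+\xi)|\le e^{2\pi}$ by (\ref{eqtype}) and Theorem \ref{thmclassical} (ii), and Cauchy's estimates give both derivative bounds.

For the last claim, let $\xi=x-x^*$. The support condition gives $\nabla\Phi(x^*)^T\xi=0$. As $x^*+\tau\xi\ge(1-\tau)x^*$, Lemma \ref{lemnorm} (ii) yields
\[
f(x)=\int_0^1(1-\tau)\,\xi^T\nabla^2\Phi(x^*+\tau\xi)\xi\,{\rm d}\tau\le C\|\xi\|_{x^*}^2.\qedhere
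\]
\end{proof}

Write $R_x(\xi):=\Phi(x+\xi)-\Phi(x)-\nabla\Phi(x)^T\xi$. The next result says that this remainder cannot be large in many coordinate directions at once. Its proof is in Appendix \ref{appbranch}.

\begin{proposition}\label{propsecond}
Let $x\in\oR^n_+$, and let $\sigma_1,\dots,\sigma_n$ be nonzero reals with $x_i+\sigma_i\ge0$. For every $p\in\oR^n_+$, one has
\[
\sum_ip_i\,\frac{|R_x(\sigma_ie_i)|}{\sigma_i^2}\le Cd^2\|p\|_x^\sharp.
\]
\end{proposition}

We use it to round an arbitrary point to the grid.

\begin{lemma}\label{lemround}
For every $x\in\Delta_n$ with $\supp x\subseteq\supp x^*$, one has
\[
f_{\Delta(n,r)}\le C\Big(\|x-x^*\|_{x^*}^2+\min\Big\{\|\delta(x)\|_{x^*},\frac{d^2}r\Big\}^2+\frac{d^2}r\|\delta(x)\|_x^\sharp\Big).
\]
\end{lemma}

\begin{proof}
Put $\sigma=1/r$. Write $x=z+\delta^+-\delta^-$, where $z\in\sigma\oN^n$ and $\delta^\pm\in[0,\sigma/2]^n$ have disjoint supports. To such a decomposition we attach the potential
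\[
\Psi:=\|\delta^+\|_x^\sharp+\|\delta^-\|_x^\sharp\le2\|\delta(x)\|_x^\sharp.
\]
Suppose one of $\delta^\pm$ is multiplied by $\theta\in[0,1]$. On its support the new point is $\theta x+(1-\theta)z\ge\theta x$. By Lemma \ref{lemnorm} (ii), its term in $\Psi$ is multiplied by at most $\sqrt\theta$, while the other term does not change.

The numbers $\|\delta^+\|_1$ and $\|\delta^-\|_1$ have the same remainder modulo $\sigma$. Scale both vectors down so as to remove this remainder. This does not increase $\Psi$. The new point $x'\in\Delta_n$ satisfies $|x_i'-x_i|\le\delta_i(x)$ and $\|x'-x\|_1\le2\sigma$. By Lemmas \ref{lemderiv} and \ref{lemnorm} (i), $f(x')$ is bounded by the first two terms in the statement. It therefore suffices to show that, for an absolute constant $C_1$,
\begin{equation}\label{eqinduct}
f_{\Delta(n,r)}\le f(x)+C_1d^2\sigma\Psi\qquad\text{whenever }\|\delta^\pm\|_1\in\sigma\oN.
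\end{equation}

We use induction on $r(\|\delta^+\|_1+\|\delta^-\|_1)$. If this integer is zero, then $x$ is a grid point. Otherwise choose a sign $s$ with $\delta^s=\sigma\epsilon\ne0$, and let $P=\sum_i\epsilon_i\ge1$. For $i\in\supp\epsilon$, set
\[
\theta_i=\frac{1-\epsilon_i}{P-\epsilon_i}\in\Big[\frac1{2P},\frac1P\Big],\qquad
D_i=s\sigma\theta_i(Pe_i-\epsilon)=\sigma_ie_i+u_i,
\]
where $\sigma_i=s\sigma(1-\epsilon_i)$ and $u_i=-s\sigma\theta_i(\epsilon-\epsilon_ie_i)$. Adding $D_i$ moves the $i$-th coordinate of $x$ to $z_i+s\sigma\in\sigma\oN$ and multiplies the rest of $\delta^s$ by $1-\theta_i$. So $x+D_i\in\Delta_n$, the integer $P$ drops by one, and $\Psi$ drops by at least
\begin{equation}\label{eqdrop}
\big(1-\sqrt{1-\theta_i}\big)\|\delta^s\|_x^\sharp\ge\frac{\|\delta^s\|_x^\sharp}{4P}.
\end{equation}

Take probabilities $p_i$ proportional to $\epsilon_i/\theta_i$. Then $\sum_ip_iD_i=0$ and $p\le2\epsilon/P$. Proposition \ref{propsecond} gives
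\[
\sum_ip_i|R_x(\sigma_ie_i)|\le Cd^2\sigma\|\delta^s\|_x^\sharp/P.
\]
For $\tau\in[0,1]$, the vector $v_\tau=\sigma_ie_i+\tau u_i$ satisfies $x+v_\tau\ge0$ and $\|v_\tau\|_1\le2\sigma$. Lemmas \ref{lemderiv} and \ref{lemnorm} then give
\begin{align*}
|R_x(D_i)-R_x(\sigma_ie_i)|&=\Big|\int_0^1\!\!\int_0^1v_\tau^T\nabla^2\Phi(x+\lambda v_\tau)u_i\,{\rm d}\lambda\,{\rm d}\tau\Big|\\
&\le Cd^2\sigma\|u_i\|_x\int_0^1\frac{{\rm d}\lambda}{\sqrt{1-\lambda}}\le Cd^2\sigma\|\delta^s\|_x^\sharp/P.
\end{align*}
Since $\sum_ip_if(x+D_i)-f(x)=\sum_ip_iR_x(D_i)$, some $i$ satisfies
\[
f(x+D_i)\le f(x)+Cd^2\sigma\|\delta^s\|_x^\sharp/P.
\]
In view of (\ref{eqdrop}), this completes the induction with $C_1=4C$.
\end{proof}

For the lower bound we need the following construction, which is carried out in Appendix \ref{appneedle}.

\begin{proposition}\label{propneedle}
Let $x^*\in\Delta_n$ and $g\in G(x^*)$, and define
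\[
q_g(x):=d^2\sum_{i=1}^n\frac{g_i(x_i-x_i^*)^2}{1+g_ix_i^*}.
\]
There exists $f\in\MH_{n,d}$ with $f(x^*)=0$ and $c\min\{1,q_g\}\le f\le1$ on $\Delta_n$. If $x^*$ and $g$ are rational, then $f$ can be chosen with rational coefficients.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thmgeneral}]
\emph{Upper bound.} Lemma \ref{lemround} with $x=x^*$ gives
\begin{equation}\label{equp1}
E_{d,r}(x^*)\le C\,\frac{d^2}r\,\|\delta(x^*)\|^\sharp_{x^*}.
\end{equation}
By Lemma \ref{lemnorm} (iii), this is at most $C\kappa d^2\sqrt{\log d}/r$. It remains to show that
\begin{equation}\label{equp2}
E_{d,r}(x^*)\le C(\Gamma+\kappa^2).
\end{equation}
We may assume that $\beta:=\kappa+\sqrt{2\Gamma}\le1$. Let $y$ attain the minimum that defines $\Gamma$, and let $z_i$ be a multiple of $1/r$ nearest to $x_i^*$. Put $B=\{i:x_i^*\ge1/d\}$, and define $w$ by $w_i=y_i$ for $i\in B$ and $w_i=z_i$ otherwise. Then $\supp w\subseteq\supp x^*$, and $\|w-x^*\|_{x^*}\le\beta$ by Lemma \ref{lemnorm} (i).

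The defect $\varepsilon=|1-\sum_iw_i|$ is at most $\beta/d\le1/2$, by Lemma \ref{lemnorm} (iii). If $y_i\ne z_i$, then $|y_i-x_i^*|\ge1/(2r)$, so $|y_i-z_i|\le2|y_i-x_i^*|\le4r(y_i-x_i^*)^2$. Hence we also have
\[
\varepsilon\le\sum_{i\notin B}|y_i-z_i|\le\frac{8r\Gamma}{d^3}.
\]
Let $x=w/\sum_iw_i$. Then $\delta_i(x)\le|x_i-w_i|=\varepsilon x_i\le2\varepsilon w_i$, and therefore
\[
\|\delta(x)\|_{x^*}\le\|x-w\|_{x^*}\le2\varepsilon(d+\beta)\le3\beta,\qquad
\frac{d^2}r\|\delta(x)\|_x^\sharp\le\frac{2d^3\varepsilon}r\le16\Gamma.
\]
In particular $\|x-x^*\|_{x^*}\le4\beta$, and Lemma \ref{lemround} gives (\ref{equp2}).

\medskip
\emph{Lower bound.} Take a vector of $G(x^*)$ that attains $\kappa$, and round its nonzero entries down to numbers $2^{-j}d^2$ with $j\in\oN$. This gives $g\in G(x^*)$ with $\sum_ig_i\delta_i(x^*)\ge\kappa/2$. With $z$ as above, choose signs $s_i$ such that $s_i(z_i-x_i^*)\ge0$, and put $\ell(x)=\sum_is_ig_i(x_i-x_i^*)$.

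Group the indices into blocks $I$ according to the pair $(g_i,s_i)$, and write $g_I$ for the value of $g$ on $I$. The map $x\mapsto(x(I))_I$ sends $\Delta_n$ to a simplex, and $(g_I)_I$ lies in the set $G$ of the image of $x^*$. So the conclusion of Proposition \ref{propneedle} also holds for
\[
\bar q(x):=d^2\sum_I\frac{g_I\,(x(I)-x^*(I))^2}{1+g_I\,x^*(I)}.
\]
Since $\sum_Ig_I(1+g_Ix^*(I))\le5d^2$, the Cauchy--Schwarz inequality gives $\bar q\ge\ell^2/5$. Let $q_0$ be the quadratic of Proposition \ref{propneedle} for the constant vector $d$. Averaging the three polynomials obtained for $q_0$, $q_g$ and $\bar q$, we find $f\in\MH_{n,d}$ with
\[
f(x^*)=0,\qquad c\min\{1,\ q_0+q_g+\ell^2\}\le f\le1\quad\text{on }\Delta_n.
\]

Now let $y\in\Delta(n,r)$ and $\xi=y-x^*$. By definition, $q_0(y)\ge\Gamma$. We have $|\xi_i|\ge\delta_i(x^*)$ for all $i$, and $|\xi_i|\ge1/(2r)$ on the set $W=\{i:s_i\xi_i<0\}$. With $M=\sum_{i\in W}g_i|\xi_i|$, it follows that
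\[
\ell(y)\ge\frac\kappa2-2M,\qquad
M^2\le\frac{q_g(y)}{d^2}\sum_{i\in W}g_i(1+g_ix_i^*)\le q_g(y)\Big(\frac{2rM}{d^2}+1\Big).
\]
If $M\le\kappa/8$, then $\ell(y)\ge\kappa/4$. Otherwise $q_g(y)\ge c\kappa\min\{\kappa,d^2/r\}$. As $\rho_r(f)\ge f_{\Delta(n,r)}$, the lower bound follows.
\end{proof}

As a first application, the factor depending on $d$ in Theorem \ref{thmklsv} drops to $Cd^2$, and the condition on $r$ disappears.

\begin{corollary}
Let $x^*$ be a global minimizer of $f\in\MH_{n,d}$, with smallest positive coordinate $\mu$. For every $r\ge1$, one has
\[
\rho_r(f)\le\frac{Cd^2}{r^2}\sum_{i\in\supp x^*}\frac1{x_i^*}\le\frac{Cd^2}{\mu^2r^2}.
\]
\end{corollary}

\begin{proof}
Some grid point is obtained by rounding each $rx_i^*$ to its floor or ceiling. Thus both $\Gamma$ and, by Lemma \ref{lemnorm} (i), $\kappa^2$ are at most $d^2r^{-2}\sum_{i\in\supp x^*}1/x_i^*$. Now use (\ref{equp2}) and $|\supp x^*|\le1/\mu$.
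\end{proof}

\section{General polynomials with a rational minimizer}\label{secrational}

In the setting of Theorem \ref{thmkls}, no logarithm is lost.

\begin{theorem}\label{thmrational}
Let $d,m\ge2$. For $r\ge1$, put $b=\operatorname{dist}(r,m\oZ)$ and
\[
\Lambda(r):=\min\Big\{1,\ \frac{d^2\min\{d,m\}\,b}{r^2}\Big\}.
\]
\begin{itemize}
\item[(i)] If $f\in\MH_{n,d}$ has a global minimizer in $\Delta(n,m)$, then $\rho_r(f)\le C\Lambda(r)$ for all $r\ge1$.
\item[(ii)] There is $f\in\MH_{m,d}$, with integer coefficients and a global minimizer in $\Delta(m,m)$, such that $\rho_r(f)\ge c\Lambda(r)$ for all $r\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $r=am+t$ with $0\le t<m$. Then $b=\min\{t,m-t\}$ and $bm/2\le t(m-t)\le bm$.

(i) Let $x^*\in\Delta(n,m)$ be a global minimizer. One of the vectors $(r\pm b)x^*$ is integral, so $\delta(x^*)\le(b/r)x^*$. By Lemma \ref{lemnorm} (iii) and (\ref{equp1}),
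\[
\rho_r(f)\le\frac{Cd^3b}{r^2},\qquad\kappa^2\le\frac{d^2b^2}{r^2}\le\frac{d^2mb}{r^2}.
\]
To bound $\Gamma$ we use the distribution of \cite{KLS15}. Draw $t$ balls without replacement from an urn with $mx_i^*$ balls of color $i$, and let $Y$ be the vector of counts. The grid point $y=(amx^*+Y)/r$ has mean $x^*$, and $Y_i$ has variance $x_i^*(1-x_i^*)\,t(m-t)/(m-1)$. As $|\supp x^*|\le m$,
\[
\Gamma\le d^2\sum_{i\in\supp x^*}\frac{\oE(y_i-x_i^*)^2}{x_i^*}\le\frac{d^2\,t(m-t)}{r^2}\le\frac{d^2mb}{r^2}.
\]
So (\ref{equp2}) also gives $\rho_r(f)\le Cd^2mb/r^2$.

(ii) Apply Proposition \ref{propneedle} to the barycenter of $\Delta_m$ and the constant vector $g=d$. The resulting $f$ is rational and does not depend on $r$. By Example \ref{exsquares}, every $y\in\Delta(m,r)$ satisfies
\[
q_g(y)\ge\frac{d^2}{1/m+1/d}\cdot\frac{t(m-t)}{mr^2}\ge\frac{d^2\min\{d,m\}\,b}{4r^2}.
\]
Hence $\rho_r(f)\ge c\Lambda(r)$, and clearing denominators does not change $\rho_r(f)$.
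\end{proof}

\begin{corollary}
The smallest admissible constant $c_d$ in Theorem \ref{thmkls} lies between $cd^3$ and $Cd^3$.
\end{corollary}

\begin{proof}
Use $b\le m/2$ in (i). In (ii), take $m=2d$ and let $r$ be a large odd multiple of $d$.
\end{proof}

\section{Concluding remarks}

Both quantities in Theorem \ref{thmgeneral} are needed. At the barycenter of $\Delta_d$, with $r\equiv1\pmod d$, one has $\kappa=d/r$, while $\Gamma$ has order $d^3/r^2$. At $x^*=(\frac1{2r},1-\frac1{2r})$, with $r\ge d^2$, one has $\Gamma\le d^3/r^2$, while $\kappa\ge d^2/(2r)$.

We have not closed the gap of $\sqrt{\log d}$ in Theorem \ref{thmgeneral}. It arises only because Proposition \ref{propsecond} involves the set $G^\sharp$ and Proposition \ref{propneedle} the smaller set $G$. We also leave open the optimal constant in Theorem \ref{thmquad} for odd $s$. By Example \ref{exsquares}, it lies between $(s^2-1)/(4(s-1))$ and $s^2/(4(s-1))$.

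\appendix

\section{}\label{appbranch}

This appendix contains the proof of Proposition \ref{propsecond}. Put $a_i=R_x(\sigma_ie_i)/\sigma_i^2$. Lemma \ref{lemderiv} gives $|\partial_i\Phi|\le Cd^2$ and $|\partial_i^2\Phi|\le Cd^4$ on $\oR^n_+$, so
\begin{equation}\label{eqai}
|a_i|\le C\min\{d^4,\ d^2/|\sigma_i|\}.
\end{equation}
We will show that
\begin{equation}\label{eqweak}
\Big|\sum_{i\in I}x_ia_i\Big|\le Cd^3\sqrt{x(I)}\qquad\text{for all }I\subseteq[n].
\end{equation}
Applied to the sets $\{i:\pm a_i\ge\lambda\}$, this gives $\lambda^2\sum_{i:\,|a_i|\ge\lambda}x_i\le Cd^6$. Together with (\ref{eqai}), we get $(|a_i|/(Cd^2))_i\in G^\sharp(x)$, which proves the proposition.

Fix $I$, and set
\[
t=x(I),\qquad D=\pi d\sqrt t,\qquad s_0=D/(\pi d)^2.
\]
If $D\le1$, then (\ref{eqweak}) follows from (\ref{eqai}), so assume $D>1$. Again by (\ref{eqai}), the indices with $h_i:=|\sigma_i|>s_0$ contribute at most $Cd^2t/s_0\le Cd^3\sqrt t$. Split the remaining indices of $I$ into $I_+$ and $I_-$ according to the sign of $\sigma_i$.

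For $i\in I_-$ we have $x_i\ge h_i$, so $\varrho_i:=x_i-h_i\lfloor x_i/h_i\rfloor\le x_i/2$. Define the operators
\begin{align*}
L_\pm\phi(y)&=\sum_{i\in I_\pm}\frac{y_i}{h_i^2}\big(\phi(y+h_ie_i)-\phi(y)-h_i\partial_i\phi(y)\big),\\
L_0\phi(y)&=\sum_{i\in I_-}\frac{x_i(y_i-\varrho_i)}{(x_i-\varrho_i)h_i^2}\big(\phi(y+h_ie_i)+\phi(y-h_ie_i)-2\phi(y)\big).
\end{align*}
Then $\sum_{i\in I_+\cup I_-}x_ia_i=(L_++L_0-L_-)\Phi(x)$. It is enough to bound $|L\Phi(x)|$ when $L$ is any one of these three operators.

Each $L$ generates a Markov process $(X_s)_{s\ge0}$ in $\oR^n_+$ with $X_0=x$. Under $L_\pm$, each coordinate in $I_\pm$ decays exponentially and jumps up by $h_i$. Under $L_0$, each coordinate in $I_-$ is a birth and death chain on $\varrho_i+h_i\oN$, absorbed at $\varrho_i$. The jump rates are at most linear, so each coordinate is dominated by a multiple of a linear pure birth process. Thus there is no explosion, all moments are finite, and
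\begin{equation}\label{eqdynkin}
\oE\phi(X_s)=\phi(x)+\int_0^s\oE L\phi(X_{s'})\,{\rm d}s'
\end{equation}
for every polynomial $\phi$. From now on the coordinates outside $I$ are fixed at their values in $x$. The operator $L$ kills constants and lowers the degree of polynomials. So, by (\ref{eqdynkin}), $\oE\phi(X_s)$ is a polynomial in $s$ of degree at most $\deg\phi$, with derivative $L\phi(x)$ at $s=0$.

For $\alpha\ge0$, $k\ge1$ and any state $y$ of the process, Taylor's formula gives
\[
L\,(y(I)+\alpha)^k\le2k(k-1)\,(y(I)+\alpha+s_0)^{k-1}.
\]
Using (\ref{eqdynkin}) and induction on $k$, we obtain
\begin{equation}\label{eqmoment}
\oE(X_s(I)+\alpha)^k\le(t+\alpha+ks_0+2ks)^k.
\end{equation}

Expand $\Phi=\sum_k\Phi_k$ into forms of degree $k$ in the variables $y_i$, $i\in I$. Multiply these variables by $\zeta^2$, and apply (\ref{eqtype}) and Theorem \ref{thmclassical} (ii). This shows that
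\[
|\Phi_k(y)|\le\frac{(\pi^2d^2\,y(I))^k}{(2k)!}\qquad(y\ge0).
\]
By (\ref{eqmoment}), for $0\le s\le s_0$ and $k\ge12D$,
\[
\oE|\Phi_k(X_s)|\le\frac{(D^2+3kD)^k}{(2k)!}\le\Big(\frac{e^2}4\Big(\frac1{144}+\frac14\Big)\Big)^k\le2^{-k}.
\]
The polynomials $p_k(s)=\oE\Phi_k(X_s)$ therefore sum to $\oE\Phi(X_s)\in[-1,1]$ on $[0,s_0]$. Their partial sum over $k\le12D$ is bounded by $2$ there. Apply Theorem \ref{thmclassical} (i) to this partial sum and to each remaining term:
\[
|L\Phi(x)|=\Big|\sum_kp_k'(0)\Big|\le\frac2{s_0}\Big(2(12D)^2+\sum_kk^22^{-k}\Big)\le\frac{CD^2}{s_0}\le Cd^3\sqrt t.
\]
This proves (\ref{eqweak}).\qed

\section{}\label{appneedle}

This appendix contains the proof of Proposition \ref{propneedle}. We build a function that is sharply peaked in the variables $\sqrt{1+g_ix_i}$. Averaging over random signs removes the square roots, and a Taylor truncation then gives a polynomial.

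\medskip
\emph{Reductions.} It suffices to construct $f$ with degree at most $C_*d$, for an absolute constant $C_*\ge1$. Indeed, if $d\ge2C_*$, apply this construction with $d'=\lfloor d/C_*\rfloor$ and $g'=(d'/d)^2g$. This multiplies $q_g$ by at least $(d'/d)^4$. If $d<2C_*$, take $f=q_g/(2d^4)$, noting that $q_g\le2d^4$ on $\Delta_n$.

Let $\gamma_j=2^{-j}d^2$, where $j$ ranges over the nonnegative integers with $\gamma_j\ge d$. Replace each $g_i$ by the smallest $\gamma_j\ge g_i$. This does not decrease $q:=q_g$, and afterwards $q\le2d^4$ and $\sum_ix_i^*g_i^2\le8d^2$. Put
\[
I_j=\{i:g_i=\gamma_j\},\qquad k_j=\lceil\gamma_j\,x^*(I_j)\rceil+(j+1)^2.
\]
Then
\begin{equation}\label{eqbudget}
\sum_jk_j\gamma_j\le Cd^2,\qquad\sum_jk_j\le Cd,\qquad\sum_j\frac1{k_j}\le2.
\end{equation}

\medskip
\emph{Auxiliary functions.} Define the entire functions
\[
K(z)=\frac{\sin^2\sqrt{3z}}{3z},\qquad P_k(z)=\prod_{l=1}^kK(z/l).
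\]
For $z\ge0$ we have $0\le K(z)\le1/(1+z)$. This is clear if $z\ge1/2$, and for smaller $z$ the product formula for the sine gives $K(z)\le e^{-z}$. Also $|K(z)|\le e^{2\sqrt{3|z|}}$ on $\oC$. Hence
\begin{equation}\label{eqP}
0\le P_k(z)\le\prod_{l=1}^k\Big(1+\frac zl\Big)^{-1}\quad(z\ge0),\qquad|P_k(z)|\le e^{C\sqrt{k|z|}}\quad(z\in\oC).
\end{equation}

The entire function $\varphi(z)=z^{-1}\sin^4\sqrt z$ is log-concave on $(0,\pi^2)$, again by the product formula. At $z_0=\pi^2/16$ it has value $4/\pi^2$ and logarithmic derivative $\alpha=8/\pi-16/\pi^2>0.9$. For $z\ge\pi^2$ it is at most $1/z<\varphi(z_0)$. Therefore $\psi(v):=\varphi(z_0+v/\alpha)/\varphi(z_0)$ satisfies $\psi(0)=1$ and, for an absolute constant $C_0$,
\begin{equation}\label{eqpsi}
0\le\psi(v)\le e^v\ \ (v\ge-\tfrac14),\qquad\psi(v)\le e^{-1}\ \ (v\ge C_0),\qquad|\psi(v)|\le e^{C(1+\sqrt{|v|})}\ \ (v\in\oC).
\end{equation}

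\medskip
\emph{Random signs.} For $x\in\Delta_n$, put
\[
u_i=g_ix_i,\qquad u_i^*=g_ix_i^*,\qquad a_i=\sqrt{1+u_i},\qquad b_i=\sqrt{1+u_i^*},\qquad\omega_i=\frac1{2b_i^2(b_i+1)}\le\frac14.
\]
Let $\eta_i\in\{\pm a_i\}$ be independent random variables with mean $1$. Thus $\eta_i<0$ with probability $(a_i-1)/(2a_i)\le u_i/4$. The point of this choice is that
\begin{equation}\label{eqeta}
\oE\,\eta_i^l=(1+g_ix_i)^{\lfloor l/2\rfloor}\qquad(l\in\oN)
\end{equation}
is a polynomial in $x$. Define
\[
S_j=\sum_{i\in I_j}(\eta_i-b_i)^2,\qquad S_j^+=\sum_{i\in I_j}(a_i-b_i)^2,\qquad V_j=\sum_{i\in I_j}\omega_i(u_i-u_i^*)\ge-\frac{k_j}4.
\]
Let $\Pi_j(x)=\prod_{i\in I_j}(a_i+1)/(2a_i)$ be the probability that all signs in $I_j$ are positive.

\begin{lemma}\label{lemclass}
There is an absolute constant $A\in\oN$ such that, for all $j$ and all $x\in\Delta_n$,
\[
\frac{\psi(V_j/k_j)^{k_j}}{\Pi_j(x^*)}\ \oE\big[P_{k_j}(S_j)^A\big]\le1+\frac1{k_j}.
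\]
\end{lemma}

\begin{proof}
We drop the index $j$. We have $\sum_{i\in I}u_i^*\le k$, so $\Pi(x^*)\ge\prod_{i\in I}b_i^{-1}\ge e^{-k/2}$. If $V\ge C_0k$, the claim follows from (\ref{eqP}) and (\ref{eqpsi}). Assume now that $V<C_0k$.

For $a,b\ge1$ one has
\[
\frac{(a+1)b}{a(b+1)}-1=\frac{b^2-a^2}{2b^2(b+1)}+\frac{(a+2b)(a-b)^2}{2ab^2(b+1)}\le\frac{b^2-a^2}{2b^2(b+1)}+(a-b)^2.
\]
Hence $\Pi(x)/\Pi(x^*)\le e^{S^+-V}$. Since $\psi(V/k)^k\le e^V$, there is an absolute integer $A_1$ with
\begin{equation}\label{eqA1}
\psi(V/k)^k\,\frac{\Pi(x)}{\Pi(x^*)}\le\min\{e^{S^+},e^{(C_0+1)k}\}\le\Big(1+\frac{S^+}k\Big)^{A_1k}.
\end{equation}

The odds of a negative sign are $o_i=(a_i-1)/(a_i+1)\le\min\{1,u_i/4\}$. If $u_i^*\le1$, then $\omega_i\ge1/10$ and $o_i\le3\omega_iu_i$. Otherwise $o_i\le u_i^*$. So $\sum_{i\in I}o_i\le3V+2k\le C_2k$, with $C_2=3C_0+2$. The probability of exactly $\ell$ negative signs in $I$ is therefore at most $\Pi(x)(C_2k)^\ell/\ell!$.

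On that event $S\ge S^++\ell$. For $A=A_1+A_2$, (\ref{eqP}) then gives
\[
P_k(S)^A\le\Big(1+\frac{S^+}k\Big)^{-A_1k}\binom{k+\ell}{k}^{-A_2}.
\]
By (\ref{eqA1}), the quantity to be bounded is at most
\[
1+\sum_{\ell\ge1}\frac{(C_2k)^\ell}{\ell!}\binom{k+\ell}k^{-A_2}.
\]
The binomial coefficient is at least each of $k$, $2^{\min\{k,\ell\}}$ and $k^\ell/\ell!$. So a term with $\ell\le k$ is at most $k^{-1}(2^{2-A_2}C_2)^\ell$, and the terms with $\ell>k$ sum to at most $k^{-1}(2^{1-A_2}e^{C_2})^k$. For a large absolute integer $A_2$, the sum over $\ell\ge1$ is at most $1/k$.
\end{proof}

\medskip
\emph{The peak function.} Consider the entire function of $V=(V_j)_j$ and $S=(S_j)_j$ given by
\[
H(V,S)=K\Big(\sum_j\frac{d^2S_j}{\gamma_j}\Big)\prod_j\frac{\psi(V_j/k_j)^{k_j}\,P_{k_j}(S_j)^A}{\Pi_j(x^*)}.
\]
Set $F_0(x)=\oE H(V,S)$ and $Z=\sum_jd^2S_j^+/\gamma_j$. All factors are nonnegative on $\Delta_n$. At $x=x^*$, the event that all signs are positive contributes exactly $1$ to $F_0$. The $S_j$ are independent and $S_j\ge S_j^+$. Hence Lemma \ref{lemclass} and (\ref{eqbudget}) give
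\begin{equation}\label{eqF0}
F_0(x^*)\ge1,\qquad0\le F_0(x)\le\frac{e^2}{1+Z}\quad(x\in\Delta_n).
\end{equation}
Since $(a_i+b_i)^2/b_i^2\le8+2(a_i-b_i)^2\le8+2Z$, we also have
\begin{equation}\label{eqqZ}
q(x)=\sum_i\frac{d^2}{g_i}\,\frac{(a_i^2-b_i^2)^2}{b_i^2}\le Z(8+2Z)\le4(1+Z)^2.
\end{equation}

\medskip
\emph{Truncation.} For complex $V$ and $S$, put $W=\sum_j(|V_j|+|S_j|)/\gamma_j$. By (\ref{eqbudget})--(\ref{eqpsi}) and the Cauchy--Schwarz inequality,
\[
\log|H(V,S)|\le Cd\sqrt W+C\sum_j\Big(k_j+\sqrt{k_j(|V_j|+|S_j|)}\Big)\le Cd(1+\sqrt W).
\]
Let $H_N$ be the homogeneous part of $H$ of degree $N$. Cauchy's estimate for $\zeta\mapsto H(\zeta V,\zeta S)$ on the circle $|\zeta|=2$ gives
\[
|H_N(V,S)|\le2^{-N}e^{Cd+dW/4}.
\]

Return now to the random values of $V$ and $S$ at a point $x\in\Delta_n$. We have $\sum_j|V_j|/\gamma_j\le1$ and $(\eta_i-b_i)^2\le2(u_i+u_i^*)+4\cdot\mathbf 1_{\eta_i<0}$. Thus $W\le5+4\sum_i\mathbf 1_{\eta_i<0}/g_i$. As $g_i\ge d$,
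\[
\oE\,e^{dW/4}\le e^{5d/4}\prod_i\Big(1+\frac{u_i}4\cdot\frac{2d}{g_i}\Big)\le e^{2d}.
\]
Consequently there is $N_0\le Cd$ such that $F_1=\sum_{N\le N_0}\oE H_N(V,S)$ satisfies
\begin{equation}\label{eqF1}
|F_1-F_0|<\frac1{2d^2}\quad\text{on }\Delta_n.
\end{equation}
Both $V_j$ and $S_j=\sum_{i\in I_j}(1+u_i+b_i^2-2b_i\eta_i)$ are affine functions of $(x,\eta)$. By (\ref{eqeta}), $F_1$ is therefore a polynomial in $x$ of degree at most $N_0$.

Put $F=F_1/F_1(x^*)$. From (\ref{eqF0})--(\ref{eqF1}) and $q\le2d^4$ we get $(1+q)F^2\le C$ on $\Delta_n$. The polynomial
\[
f=qF^2+(1-F)^2
\]
has degree at most $2N_0+2\le C_*d$ and vanishes at $x^*$. It satisfies $q/(1+q)\le f\le C$ on $\Delta_n$, where the lower bound comes from minimizing over the value of $F$. Dividing by an absolute integer constant gives the required polynomial.

Finally, (\ref{eqF1}) survives a small perturbation of the coefficients of $F_1$. So $f$ can be made rational when $x^*$ and $g$ are rational.\qed

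\end{document}
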